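# R-SEEDS: The Optimal Stiff Order of Derivative-Free SDE Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential solvers for semi-linear SDEs, such as the SEEDS samplers for diffusion models, integrate the linear part and the noise exactly. Their purpose is to stay accurate when the linear part is large, so their natural figure of merit is the *stiff order*: the convergence order that holds with constants independent of the stiffness and the dimension. We determine the best stiff order that any solver can have. Suppose that the linear part is parabolic and that the stochastic convolution is $\gamma$-Hölder in time, with $0\le\gamma\le1/2$. The optimal weak error after $N$ function evaluations is then of exact order $N^{-(1+4\gamma)}$. The optimal strong, Wasserstein and Fréchet errors are of exact order $N^{-(1/2+2\gamma)}$. For trace-class noise, the optimal weak order is three. The lower bounds hold for all adaptive, randomized and nonlinear algorithms. They are attained for every $\gamma$ by one explicit six-stage method with random nodes, which allows time-varying linear parts. Randomization matters: stochastic exponential Runge–Kutta methods with fixed nodes have stiff weak order at most $1+2\gamma$, whatever their number of stages. As an application, we obtain weak order two, up to logarithms, for reaction–diffusion equations driven by space-time white noise.

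## 1 Introduction

Sampling from a Diffusion Probabilistic Model (DPM) requires solving an SDE whose drift is a linear term plus a neural network. The cost is the number of function evaluations (NFEs) of the network. Gonzalez et al. [1] introduced SEEDS, a family of derivative-free exponential solvers for this task. They give strong order one for the one-stage method and weak order one for the two- and three-stage methods.

Their paper leaves three questions open. Appendix A of [1] asks for higher strong order without an explosion of the NFEs per step. It also asks for weak second-order methods with a time-varying linear part. Appendix D observes that stochastic exponential Runge–Kutta methods for such equations have no theory of stiff order.

The third question is the basic one. A classical order describes the error once the step is small enough to resolve the linear part, and at that point an exponential solver is no longer needed. For deterministic parabolic problems with smooth solutions, exponential methods of every stiff order exist [2]. We show that noise creates a barrier, and we locate it exactly.

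Our contributions are as follows: (a) we construct R-SEEDS, an explicit solver with six NFEs per step, and prove that it has stiff weak order $1+4\gamma$ and stiff strong order $1/2+2\gamma$; (b) we prove that no algorithm that evaluates the network does better, even if it is only asked for the mean and covariance of its samples to be right; (c) we prove that methods with fixed nodes, SEEDS included, cannot exceed stiff weak order $1+2\gamma$; (d) we apply the upper bound to non-isotropic DPMs and to the stochastic heat equation. For $\gamma=1/2$, result (a) gives weak order $3$ and strong order $3/2$, which also answers the first two questions.

## 2 Background on Stiff Semi-Linear SDEs

**General formulation.** Time runs forward over $[0,1]$. We consider
$$
dx_t=[A(t)x_t+F(x_t,t)]\,dt+g(t)\,d\omega_t,\qquad x_t\in\mathbb R^d, \tag{1}
$$
where $A$ and $g$ are continuous matrix functions, $\omega$ is a Wiener process, and $x_0\in L^4$ is independent of $\omega$. Let $\Phi(t,s)$ be the transition matrix of $A$. Then
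$$
x_t=o_t+\int_0^t\Phi(t,u)F(x_u,u)\,du,\qquad o_t:=\Phi(t,0)x_0+\int_0^t\Phi(t,u)g(u)\,d\omega_u. \tag{2}
$$

We write $|\cdot|$ for the $\ell^q$ norm on $\mathbb R^d$, with $2\le q<\infty$, and set $|(x,t)|=|x|+|t|$. Matrices and derivatives carry the induced operator norms, and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. Only Corollary 5.1 needs $q\ne2$.

**Assumption 2.1.** For some $\gamma\in[0,1/2]$ and $K,L\ge1$, and for all $0\le s<t\le1$:

1. $\|\Phi(t,s)\|\le K$, and both $\|A(t)\Phi(t,s)\|$ and $\|\Phi(t,s)A(s)\|$ are at most $K/(t-s)$.
2. $\|o_t-o_s\|_4\le L(t-s)^\gamma$.
3. $F$ is $C^3$ in $(x,t)$, and $F$ and its first three derivatives are bounded by $K$.

Neither $\|A\|$ nor $d$ is bounded by these conditions. We denote by $\mathcal P_\gamma$ the class of problems, in all dimensions, that satisfy them with $q=2$ and $K=L=1$.

**The exponent $\gamma$.** The scalar process $dy=-\lambda y\,dt+d\omega$, $y_0=0$, satisfies
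$$
\mathbb E\,y_ty_s=\frac{e^{-\lambda|t-s|}-e^{-\lambda(t+s)}}{2\lambda},\qquad 
\mathbb E|y_t-y_s|^2\le\min\Big(|t-s|,\frac1\lambda\Big)\le|t-s|^{2\gamma}\lambda^{2\gamma-1}. \tag{3}
$$
Suppose that $A=-\Lambda$ is constant and symmetric with $\Lambda\ge0$, that $g$ is constant, and that $x_0=0$. For $q=2$, item 1 then holds with $K=1$. Item 2 follows from a bound on the Hilbert–Schmidt norm of $(I+\Lambda)^{\gamma-1/2}g$. Thus $\gamma=1/2$ covers trace-class noise, while $\gamma=0$ allows arbitrarily fast modes to carry variance of order one.

**Algorithms and errors.** An *algorithm with $N$ NFEs* knows $A$, $g$ and $x_0$. It may read the whole path $\omega$ and use further randomness. It evaluates $F$ at $N$ adaptively chosen points and returns any measurable function $\tilde x$ of what it has seen. Its errors are
$$
\mathrm{err}_{\rm s}=\|\tilde x-x_1\|_2,\qquad 
\mathrm{err}_{\rm w}=\sup_{\|G'\|_\infty\le1,\ \|G''\|_\infty\le1}\big|\mathbb EG(\tilde x)-\mathbb EG(x_1)\big|.
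$$
For $q=2$ we also use the Fréchet distance $\mathrm{err}_{\rm F}$. This is the $W_2$ distance between the Gaussians that have the means and covariances of $\tilde x$ and $x_1$. Its square is the FID formula applied to the raw coordinates. An error is infinite if the moments it needs do not exist. By Gelbrich's inequality [3],
$$
\mathrm{err}_{\rm F}\le W_2(\mathrm{Law}\,\tilde x,\mathrm{Law}\,x_1)\le\mathrm{err}_{\rm s}. \tag{4}
$$

## 3 Building a Solver of Optimal Stiff Order

Consider one step from $s$ to $t=s+h$, starting at $\tilde x_s$. The solver rests on three principles.

**Exponential representation with shared noise.** Put $F_0=F(\tilde x_s,s)$. The one-stage exponential method defines the path
$$
p(r)=\Phi(r,s)\tilde x_s+\int_s^r\Phi(r,u)F_0\,du+\xi_r,\qquad \xi_r=\int_s^r\Phi(r,u)g(u)\,d\omega_u. \tag{5}
$$
The exact solution $y$ started from $\tilde x_s$ satisfies
$$
y(r)=p(r)+\int_s^r\Phi(r,u)\big[F(y(u),u)-F_0\big]\,du. \tag{6}
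$$
As in [1], all stages use the same Wiener path. The pair $(\xi_r,\int_s^r\xi_u\,du)$ is a Gauss–Markov process, so it can be sampled exactly at any increasing sequence of times.

**Nested random nodes.** We estimate the integral in (6) from one uniformly distributed node. This estimate is unbiased however fast $\Phi$ and $\xi$ vary. The value of $y$ at the node is estimated in the same way, and each level of nesting reduces the leading bias by a factor $h$.

**A derivative-free control variate.** What remains is the variance of the outermost estimate. Set
$$
P(r)=(p(r),r),\qquad \bar P=\frac1h\int_s^tP(r)\,dr.
$$
The leading fluctuation is $F'(\bar P)(P(r)-\bar P)$. Its mean over $r$ is zero, so we subtract a finite-difference approximation of it. The fluctuation of the integrand then drops from $h^\gamma$ to $h^{2\gamma}$. This cancellation fails in the stiff components, but those components forget their errors within a few steps.

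Given the Wiener path, the resulting solver is almost unbiased. Its weak error is therefore of the order of its squared strong error.

## 4 The Optimal Stiff Order

> **Algorithm 1.** R-SEEDS$(F,\tilde x_s,s,t)$
>
> 1. Set $r_4=t$. With fresh randomness, draw $r_i$ uniformly in $[s,r_{i+1}]$ for $i=3,2,1$.
> 2. Evaluate $F_0$, and sample $p(r_1),\dots,p(r_4)$ and $\bar P$ from (5).
> 3. Set $u_1=p(r_1)$. For $i=1,2,3$, evaluate $F_i=F(u_i,r_i)$ and set
> $$u_{i+1}=p(r_{i+1})+(r_{i+1}-s)\,\Phi(r_{i+1},r_i)(F_i-F_0).$$
> 4. Set $v=P(r_3)-\bar P$ and $D=\big[F(\bar P+hv)-F(\bar P-hv)\big]/(2h)$.
> 5. Return $\tilde x_t=u_4-\int_s^t\Phi(t,u)D\,du$.

We start from $\tilde x_0=x_0$ and take $M$ steps of size $h=1/M$, at a cost of $6M$ NFEs. The method does not depend on $\gamma$. All proofs are in Appendices B and C.

**Theorem 4.1.** *Under Assumption 2.1, and for $M\ge q$, R-SEEDS satisfies*
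$$
\mathrm{err}_{\rm s}\le C\sqrt q\,L^2h^{1/2+2\gamma},\qquad \mathrm{err}_{\rm w}\le C\,q\,L^4h^{1+4\gamma},
$$
*where $C$ depends only on $K$.*

**A barrier for all algorithms.** A weak solver need not follow the Wiener path, so lower bounds on strong errors do not apply to it. The next theorem shows that this freedom gains nothing on stiff problems.

**Theorem 4.2.** *There are absolute constants $c,\kappa>0$ with the following property. For every $\gamma\in[0,1/2]$, every $N\ge1$ and every algorithm with $N$ NFEs, some problem in $\mathcal P_\gamma$ has*
$$
\mathrm{err}_{\rm w}\ge cN^{-(1+4\gamma)}\qquad\text{and}\qquad \mathrm{err}_{\rm F}\ge cN^{-(1/2+2\gamma)}.
$$
*In this problem $d=2\kappa N$, $x_0=0$, the matrices $A$ and $g$ are constant and diagonal, and $\|A\|=\kappa N$.*

The two theorems and (4) give our main result.

**Corollary 4.3.** *Let $N\ge12$. Up to absolute constants, the smallest worst-case error over $\mathcal P_\gamma$ achievable with $N$ NFEs is $N^{-(1+4\gamma)}$ in the weak sense. It is $N^{-(1/2+2\gamma)}$ in the strong, Wasserstein and Fréchet senses.*

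**A lower barrier for fixed nodes.** Let $A=-\Lambda$ and $g$ be constant and diagonal, and let $t_n=nh$. A *$k$-stage method with fixed nodes* computes $\tilde x_{t_{n+1}}=u_{k+1}$ from
$$
u_i=\chi_i(h\Lambda)\tilde x_{t_n}+\sum_{j=1}^ka_{ij}(h\Lambda)F(u_j,t_n+c_jh)+\int_{t_n}^{t_{n+1}}\psi_i\Big(h\Lambda,\frac{r-t_n}h\Big)g\,d\omega_r \tag{7}
$$
for $1\le i\le k+1$, with $\chi_{k+1}(\zeta)=e^{-\zeta}$. The coefficients are deterministic real functions and may also depend on $h$. The usual factor $h$ is absorbed into $a_{ij}$. We require only that $\chi_i(\zeta)$, $a_{ij}(\zeta)$ and $\|\psi_i(\zeta,\cdot)\|_{L^2[0,1]}$ stay bounded as $h\to0$, for each fixed $\zeta\ge0$.

This class contains the constant-coefficient forms of SEEDS-1/2/3, Lawson methods with Gaussian noise, and implicit methods. It also contains Algorithm 1 with its nodes frozen.

**Theorem 4.4.** *Let $0<\gamma\le1/2$. For every method (7) there is $c>0$ such that, for all sufficiently small $h=1/M$, some three-dimensional problem in $\mathcal P_\gamma$ has $\mathrm{err}_{\rm w}\ge ch^{1+2\gamma}$.*

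Table 1 lists the resulting orders. They refer to the whole class $\mathcal P_\gamma$, and the first column names a typical source of each exponent.

| Typical noise | $\gamma$ | Weak order, fixed nodes | Optimal weak order | Optimal strong order |
|---|---|---|---|---|
| Finite total variance | $0$ | $\le1$ | $1$ | $1/2$ |
| Space-time white, one space dimension | $1/4$ | $\le3/2$ | $2$ | $1$ |
| Trace class | $1/2$ | $\le2$ | $3$ | $3/2$ |

*Table 1: Stiff orders.*

**Comparison with existing methods.** For additive noise, derivative-free methods of strong order $3/2$ [4] and weak order three [5] are classical, and the former have been analyzed for DPMs in [6]. Exponential methods of weak order two appear in [7], and B-series order conditions in [8]. These orders are not uniform in the linear part.

Uniform bounds come mainly from the SPDE literature. Standard Euler-type schemes have weak order up to $2\gamma$ [9, 10]. Sampling the stochastic convolution exactly [11] gives strong order almost one for reaction–diffusion equations with white noise [12, 13]. Strong orders up to $3/2$ are known for pointwise nonlinearities and more regular noise [14]. We know of no earlier solver of weak order $1+4\gamma$ on $\mathcal P_\gamma$, and of no matching lower bound. The lower bounds of [15, 16] concern strong errors.

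Several of our tools are borrowed. Random nodes go back at least to Stengle [17], and were developed for rough equations by Kruse and Wu [18] and for sampling by Shen and Lee [19]. Control variates for randomized ODE solvers appear in [20], and step averages of the noise in [21]. Hiding a random linear map from adaptive queries is standard in query complexity, for instance in trace estimation [22].

## 5 Applications

**Non-isotropic DPMs.** Consider a forward process $dx=-\Lambda x\,d\tau+\Gamma\,d\omega$ with diagonal $\Lambda\ge0$ and $\Gamma>0$. Each frequency decays at its own rate $\lambda_k$, as in blurring diffusion [23]. Write the reverse SDE with a data prediction network $D_\theta$, and stop it at $\tau=\delta>0$. With $\tau=1+\delta-t$, it has the form (1) with
$$
A=-\Lambda\coth(\tau\Lambda),\qquad F=\frac{\Lambda}{\sinh(\tau\Lambda)}D_\theta,\qquad g=\Gamma.
$$
The rate $\lambda\coth(\tau\lambda)$ lies between two $\delta$-dependent multiples of $1+\lambda$, which gives item 1 of Assumption 2.1. The factor $\lambda/\sinh(\tau\lambda)$ and its $\tau$-derivatives are bounded uniformly in $\lambda$, so item 3 holds for a network with bounded $C^3$ norm.

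The usual Gaussian prior has variances $O(\Gamma_k^2/(1+\lambda_k))$. The $k$-th coordinate of $o_t-o_s$ then has variance $O(\Gamma_k^2\min(t-s,(1+\lambda_k)^{-1}))$. Hence item 2 holds when $\sum_k\Gamma_k^2(1+\lambda_k)^{2\gamma-1}$ is bounded. Under these conditions, Theorem 4.1 applies with constants independent of the image resolution.

**Space-time white noise.** Consider $\partial_tu=\partial_x^2u+f(u)+\dot W$ on the unit circle, with $u(0)=0$ and $f\in C_b^3(\mathbb R)$. Finite differences on $d$ points give (1) with
$$
A=d^2(S+S^{-1}-2I),\qquad g=\sqrt d\,I,\qquad F(x)_i=f(x_i),
$$
where $S$ is the cyclic shift.

**Corollary 5.1.** *Let $q=\max(4,\log d)$ and $M\ge q$. Suppose that the first two derivatives of $G$ are bounded by one with respect to the maximum norm. Then R-SEEDS satisfies $|\mathbb EG(\tilde x_1)-\mathbb EG(x_1)|\le C_f\,q^3h^2$.*

## 6 Conclusions

We have determined the optimal stiffness-uniform accuracy of derivative-free SDE solvers as a function of their NFEs. Six stages with random nodes attain it. When $\gamma>0$, no fixed number of stages with fixed nodes does.

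**Limitations.** We count only evaluations of $F$. Applying $\Phi$ at random times is cheap for diagonal linear parts but can be costly otherwise. We have not shown that the bound of Theorem 4.4 is attained. Subclasses of $\mathcal P_\gamma$ with more structure, such as exact scores or smoother noise, may allow higher orders. The constants are not optimized, and we report no experiments.

## References

[1] M. Gonzalez, N. Fernandez, T. Tran, E. Gherbi, H. Hajri, N. Masmoudi. SEEDS: Exponential SDE solvers for fast high-quality sampling from diffusion models. *NeurIPS*, 2023.

[2] M. Hochbruck, A. Ostermann. Exponential integrators. *Acta Numerica*, 2010.

[3] M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.*, 1990.

[4] A. Rößler. Runge–Kutta methods for the strong approximation of solutions of stochastic differential equations. *SIAM J. Numer. Anal.*, 2010.

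[5] K. Debrabant. Runge–Kutta methods for third order weak approximation of SDEs with multidimensional additive noise. arXiv:0910.1078.

[6] E. Pfarr, R. Timofte, F. Werner. Stochastic sampling for generative diffusion models: from Euler–Maruyama to higher-order schemes. arXiv:2601.18425.

[7] Y. Komori, D. Cohen, K. Burrage. Weak second order explicit exponential Runge–Kutta methods for stochastic differential equations. *SIAM J. Sci. Comput.*, 2017.

[8] A. A. Arara, K. Debrabant, A. Kværnø. Stochastic B-series and order conditions for exponential integrators. arXiv:1801.02051.

[9] A. Debussche. Weak approximation of stochastic partial differential equations: the nonlinear case. *Math. Comp.*, 2011.

[10] X. Wang. Weak error estimates of the exponential Euler scheme for semi-linear SPDEs without Malliavin calculus. *Discrete Contin. Dyn. Syst.*, 2016.

[11] A. Jentzen, P. E. Kloeden. Overcoming the order barrier in the numerical approximation of stochastic partial differential equations with additive space-time noise. *Proc. R. Soc. A*, 2009.

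[12] A. Djurdjevac, M. Gerencsér, H. Kremp. Higher order approximation of nonlinear SPDEs with additive space-time white noise. Preprint, 2024.

[13] L. Anzeletti, M. Gerencsér, H. Kremp. Overcoming the spatial order barrier for nonlinear SPDEs with additive space-time white noise. arXiv:2608.28727.

[14] C. von Hallern, R. Mißfeldt, A. Rößler. An exponential stochastic Runge–Kutta type method of order up to 1.5 for SPDEs of Nemytskii-type. *IMA J. Numer. Anal.*

[15] J. M. C. Clark, R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, Springer, 1980.

[16] Y. Cao, J. Lu, L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. *Commun. Math. Sci.*, 2021.

[17] G. Stengle. Numerical methods for systems with measurable coefficients. *Appl. Math. Lett.*, 1990.

[18] R. Kruse, Y. Wu. A randomized and fully discrete Galerkin finite element method for semilinear stochastic evolution equations. *Math. Comp.*, 2019.

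[19] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.

[20] S. Heinrich, B. Milla. The randomized complexity of initial value problems. *J. Complexity*, 2008.

[21] L. Grüne, P. E. Kloeden. Pathwise approximation of random ordinary differential equations. *BIT*, 2001.

[22] K. Wimmer, Y. Wu, P. Zhang. Optimal query complexity for estimating the trace of a matrix. *ICALP*, 2014.

[23] E. Hoogeboom, T. Salimans. Blurring diffusion models. *ICLR*, 2023.

[24] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

[25] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

[26] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

## A Discussion

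**Why can a weak solver not tune its noise to beat the barrier?** Fast modes of rate $\lambda$ may carry total variance $\sigma^2\approx\lambda^{-2\gamma}$. Over unit time, the SDE averages a quadratic function of these modes over about $\lambda$ independent values. The result has variance about $\sigma^4/\lambda$. A solver sees only $N$ values, so getting the mean right costs it variance about $\sigma^4/N$. Adding noise cannot remove this excess. Taking $\lambda$ to be a large multiple of $N$ gives the exponent $1+4\gamma$.

**Is weak order one optimal?** The optimality discussion in [1] appeals to [15], which concerns strong approximation from Brownian increments. For the weak error, the answer depends on the noise. When fast modes carry variance of order one, no algorithm has stiff weak order above one. When the noise intensity stays bounded, order three is attainable.

**Do high-accuracy diffusion samplers contradict Theorem 4.2?** No. The samplers of [24, 25] use an approximate true score of an isotropic diffusion, and their cost grows with the dimension. Theorem 4.2 concerns the SDE defined by an arbitrary smooth network, with $N$ smaller than both the dimension and the stiffness.

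## B Convergence Proofs

### B.1 Preliminaries

In Sections B.1–B.3, $C$ depends only on $K$. Put
$$
\eta=Lh^\gamma,\qquad \rho=h^{1/2}\eta^2.
$$
Since $\eta\ge h^{1/2}$, we have
$$
h\eta\le\rho,\qquad h\eta^2\le\rho. \tag{8}
$$

For $u<s<t$, item 1 of Assumption 2.1 gives
$$
\|\Phi(t,u)-\Phi(s,u)\|\le K\min\Big(2,\frac{t-s}{s-u}\Big)\le C\Big(\frac{t-s}{s-u}\Big)^{1/2}.
$$
So $x_t-o_t$, which is the drift integral in (2), is $1/2$-Hölder with constant $C$. Hence
$$
\|x_r-x_s\|_4\le C\eta\qquad\text{for }|r-s|\le h. \tag{9}
$$
Similarly, $\partial_u\Phi(t,u)=-\Phi(t,u)A(u)$ gives
$$
\|\Phi(t_j,r)-\Phi(t_j,u)\|\le\frac{2K}{j-n}\qquad\text{for }r,u\in[t_n,t_{n+1}],\ j>n. \tag{10}
$$
We also use the following inequality for square-integrable martingale differences $d_n$ with values in $\ell^q$, $q\ge2$ [26]:
$$
\Big\|\sum_nd_n\Big\|_2^2\le(q-1)\sum_n\|d_n\|_2^2. \tag{11}
$$

Let $\mathcal W=\sigma(x_0,\omega)$. Let $\mathcal F_n$ be generated by $\mathcal W$ and the nodes of the first $n$ steps. Thus every $\mathcal F_n$ contains the entire Wiener path. Set
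$$
e_n=\tilde x_{t_n}-x_{t_n},\qquad \varepsilon_n=\|e_n\|_2.
$$
Each $\varepsilon_n$ is finite because $F$ is bounded.

### B.2 One-step estimates

Fix $s=t_n$ and $t=t_{n+1}$, and let $y$ solve (6). The paths $p$ and $y$ and the point $\bar P$ are $\mathcal F_n$-measurable. The current nodes are independent of $\mathcal F_n$. Split the local error as
$$
\tilde x_t-y(t)=\beta_n+\mu_n,\qquad \beta_n=\mathbb E[\tilde x_t-y(t)\mid\mathcal F_n].
$$

**Lemma B.1.** *For $n<j\le M$,*
$$
\|\beta_n\|_2\le Ch(\rho+\varepsilon_n),\qquad \|\beta_n\|_1\le Ch(\rho^2+\varepsilon_n^2),
$$
$$
\|\Phi(t_j,t)\mu_n\|_2\le Ch\Big(\frac{\eta}{j-n}+\eta^2+\varepsilon_n\Big).
$$

*Proof.* Put $\theta=\eta+\varepsilon_n$, so that $\theta\ge h$.

*Step 1: size of the stages.* Since $F$ is bounded, $|p(r)-x_r-\Phi(r,s)e_n|\le Ch$. Therefore
$$
|P(r)-P(s)|\le|x_r-x_s|+Ch+C|e_n|. \tag{12}
$$
By (9), the right side has $L^2$ norm at most $C\theta$. By independence, the same bound holds when $r$ is one of the nodes.

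Boundedness of $F$ also gives $|y(r)-p(r)|\le Ch$ and $|u_i-p(r_i)|\le Ch$. As $F_0=F(P(s))$ and $F$ is Lipschitz,
$$
\|F_i-F_0\|_2+\|F(y(r),r)-F_0\|_2\le C\theta. \tag{13}
$$
Insert (13) into (6) and into the definition of the stages. With $\delta_i=u_i-y(r_i)$, we obtain
$$
\|u_i-p(r_i)\|_2+\|\delta_i\|_2\le Ch\theta,\qquad 1\le i\le4. \tag{14}
$$

*Step 2: bias of the nested estimate.* Let $\mathcal G_i$ be generated by $\mathcal F_n$ and $r_i,\dots,r_4$, so that $\mathcal G_4=\mathcal F_n$. Put $b_i=\mathbb E[\delta_i\mid\mathcal G_i]$. Given $\mathcal G_{i+1}$, the node $r_i$ is uniform on $[s,r_{i+1}]$. Hence (6) gives
$$
b_{i+1}=\mathbb E\Big[(r_{i+1}-s)\Phi(r_{i+1},r_i)\big(F(u_i,r_i)-F(y(r_i),r_i)\big)\,\Big|\,\mathcal G_{i+1}\Big].
$$
In particular, $\|b_4\|_2\le Ch\|\delta_3\|_2\le Ch^2\theta$.

For a finer bound, expand $F$ at the $\mathcal G_i$-measurable point $(y(r_i),r_i)$ and condition first on $\mathcal G_i$. This gives
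$$
\|b_{i+1}\|_1\le Ch\big(\|b_i\|_1+\|\delta_i\|_2^2\big).
$$
Starting from $\|b_1\|_1\le Ch\theta$, three iterations yield $\|b_4\|_1\le C(h^4\theta+h^3\theta^2)$. Since $h\le\theta$, we have shown
$$
\|b_4\|_2\le Ch^2\theta,\qquad \|b_4\|_1\le Ch^3\theta^2. \tag{15}
$$

*Step 3: the control variate.* Define
$$
R=D-F'(\bar P)v,\qquad R^*=F(P(r_3))-F(\bar P)-F'(\bar P)v.
$$
Taylor's formula gives
$$
|R|\le C\min(h^2|v|^3,\ h|v|^2,\ |v|),\qquad |R^*|\le C\min(|v|^2,\ |v|).
$$
By (12), $|v|\le\Delta+C|e_n|$, where
$$
\Delta=|x_{r_3}-x_s|+\frac1h\int_s^t|x_r-x_s|\,dr+Ch,\qquad \|\Delta\|_4\le C\eta.
$$
On the event $|e_n|\le\Delta$ we have $|v|\le C\Delta$. On its complement we have $|v|\le C|e_n|$. Choosing the appropriate term of each minimum on each event, we obtain
$$
\|R\|_1\le C(h^2\eta^3+\varepsilon_n^2),\qquad \|R\|_2\le C(h\eta^2+\varepsilon_n),\qquad \|R^*\|_2\le C(\eta^2+\varepsilon_n). \tag{16}
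$$
Since $\mathbb E[v\mid\mathcal F_n]=0$,
$$
\beta_n=b_4-\int_s^t\Phi(t,u)\,\mathbb E[R\mid\mathcal F_n]\,du.
$$
Both bounds on $\beta_n$ now follow from (8), (15) and (16). Here we use $h^2\eta^3=(h\eta)(h\eta^2)\le\rho^2$.

*Step 4: the fluctuation.* Let $\bar\Phi=h^{-1}\int_s^t\Phi(t_j,u)\,du$. Up to an $\mathcal F_n$-measurable term, $\Phi(t_j,t)\tilde x_t$ equals
$$
V=h\big(\Phi(t_j,r_3)-\bar\Phi\big)(F_3-F_0)+h\bar\Phi\big(F_3-F(\bar P)-D\big).
$$
Thus $\Phi(t_j,t)\mu_n=V-\mathbb E[V\mid\mathcal F_n]$, and its $L^2$ norm is at most $2\|V\|_2$.

By (10) and (13), the first term of $V$ has norm at most $Ch\theta/(j-n)$. For the second term, write
$$
F_3-F(\bar P)-D=\big[F_3-F(P(r_3))\big]+R^*-R.
$$
By (14) and (16), this has norm at most $C(h\theta+\eta^2+\varepsilon_n)\le C(\eta^2+\varepsilon_n)$. ∎

### B.3 Proof of Theorem 4.1

On the step $[s,t]=[t_n,t_{n+1}]$ we have
$$
y(r)-x_r=\Phi(r,s)e_n+\int_s^r\Phi(r,u)\big[F(y(u),u)-F(x_u,u)\big]\,du. \tag{17}
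$$
Grönwall's lemma gives $|y(r)-x_r|\le C|e_n|$. Let $k_n$ be the integral in (17) at $r=t$, so that $|k_n|\le Ch|e_n|$. Iterating over the steps,
$$
e_j=\sum_{n<j}\Phi(t_j,t_{n+1})(k_n+\beta_n+\mu_n). \tag{18}
$$

**Strong error.** For fixed $j$, the terms $\Phi(t_j,t_{n+1})\mu_n$ are martingale differences. By (11) and Lemma B.1,
$$
\varepsilon_j^2\le C\rho^2+Ch\sum_{n<j}\varepsilon_n^2+Cqh^2\sum_{n<j}\Big(\frac{\eta^2}{(j-n)^2}+\eta^4+\varepsilon_n^2\Big).
$$
We have $h^2\eta^2\le\rho^2$, $h\eta^4=\rho^2$ and $qh\le1$. The right side is therefore at most $Cq\rho^2+Ch\sum_{n<j}\varepsilon_n^2$. The discrete Grönwall lemma gives
$$
\max_{j\le M}\varepsilon_j^2\le Cq\rho^2. \tag{19}
$$
This is the strong bound.

**Weak error.** Put $\bar e_n=\mathbb E[e_n\mid\mathcal W]$. In (17), write
$$
F(y(u),u)-F(x_u,u)=\partial_xF(x_u,u)(y(u)-x_u)+O(|e_n|^2).
$$
The derivative is $\mathcal W$-measurable. Conditioning (17) on $\mathcal W$ and applying Grönwall's lemma gives
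$$
\big|\mathbb E[y(r)-x_r\mid\mathcal W]\big|\le C\big(|\bar e_n|+\mathbb E[|e_n|^2\mid\mathcal W]\big).
$$
Using the same expansion in $k_n$, we get $\|\mathbb E[k_n\mid\mathcal W]\|_1\le Ch(\|\bar e_n\|_1+\varepsilon_n^2)$.

Now condition (18) on $\mathcal W$. The terms $\mu_n$ vanish. By Lemma B.1 and (19),
$$
\|\bar e_j\|_1\le Cq\rho^2+Ch\sum_{n<j}\|\bar e_n\|_1,
$$
so $\|\bar e_M\|_1\le Cq\rho^2$. Finally, $G'(x_1)$ is $\mathcal W$-measurable, and Taylor's formula gives
$$
|\mathbb EG(\tilde x_1)-\mathbb EG(x_1)|\le\big|\mathbb E[G'(x_1)\bar e_M]\big|+\tfrac12\varepsilon_M^2\le Cq\rho^2.\qquad∎
$$

### B.4 Proof of Corollary 5.1

We check Assumption 2.1 in the $\ell^q$ norm. Since $q\ge\log d$, we have $|x|_\infty\le|x|\le e|x|_\infty$. This gives item 3 with a constant depending only on $f$. It also shows that $G$ is an admissible test function.

Let $\pi_k$ be the Poisson probabilities with mean $\tau$, and set $\pi_{-1}=0$. Then $e^{\tau(S-I)}=\sum_k\pi_kS^k$ is a contraction, and
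$$
\|(S-I)e^{\tau(S-I)}\|\le\sum_{k\ge0}|\pi_{k-1}-\pi_k|=\sum_{k\ge0}\pi_k\Big|\frac k\tau-1\Big|\le\tau^{-1/2}.
$$
The same holds for $S^{-1}$. With $\tau=td^2$, we have
$$
e^{tA}=e^{\tau(S-I)}e^{\tau(S^{-1}-I)},\qquad A=-d^2(S-I)(S^{-1}-I).
$$
Hence $\|e^{tA}\|\le1$ and $\|Ae^{tA}\|\le1/t$, which is item 1.

The eigenvalues of $-A$ are $\lambda_k=4d^2\sin^2(\pi k/d)\ge16k^2$ for $-d/2<k\le d/2$. By (3) and translation invariance, each coordinate of $o_t-o_s$ is a centered Gaussian of variance at most
$$
\sum_k\min(t-s,\lambda_k^{-1})\le C(t-s)^{1/2}.
$$
Summing the $q$-th moments of the coordinates gives $\|o_t-o_s\|_4\le C\sqrt q\,(t-s)^{1/4}$. Theorem 4.1 applies with $\gamma=1/4$ and $L=C\sqrt q$. ∎

## C Proofs of the Order Barriers

In this appendix $q=2$. Matrices in $\mathbb R^{m\times m}$ are treated as vectors with the Frobenius inner product.

### C.1 What $N$ queries reveal

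Let $U:\mathbb R^{m\times m}\to\mathbb R^m$ be a linear map with independent $\mathcal N(0,1/m)$ entries. Let $J=I_m/\sqrt m$, which is a unit vector.

**Lemma C.1.** *Suppose that an algorithm, whose randomness is independent of $U$, adaptively chooses $y_1,\dots,y_N\in\mathbb R^m$ and observes each $U(y_jy_j^\top)$. If it outputs $\nu\in\mathbb R^m$ with $|\nu|\le1$, then*
$$
\mathbb E\langle\nu,UJ\rangle^2\le\frac{N+1}m.
$$

*Proof.* Condition on the algorithm's own randomness. Apply Gram–Schmidt to the matrices $y_jy_j^\top$ to get $E_1,\dots,E_N$, with $E_j=0$ when the $j$-th matrix lies in the span of the earlier ones. The observations are equivalent to $UE_1,\dots,UE_N$, and $E_j$ is determined by the first $j-1$ of them.

The restrictions of a Gaussian map to orthogonal subspaces are independent. By induction on $j$, given the first $j$ observations, the restriction of $U$ to $\{E_1,\dots,E_j\}^\perp$ still has its original Gaussian law.

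Let $\Pi$ be the orthogonal projector onto the span of $y_1,\dots,y_N$. Since $E_j=\Pi E_j\Pi$, Bessel's inequality gives
$$
\sum_j\langle J,E_j\rangle^2=\frac1m\sum_j\langle\Pi,E_j\rangle^2\le\frac Nm.
$$
Write
$$
UJ=\sum_j\langle J,E_j\rangle\,UE_j+UJ^\perp,
$$
where $J^\perp$ is orthogonal to every $E_j$. The sum consists of martingale differences, so its second moment is $\mathbb E\sum_j\langle J,E_j\rangle^2\le N/m$. Given all the observations, $UJ^\perp$ is a centered Gaussian with covariance at most $I/m$. It therefore contributes at most $1/m$ to $\mathbb E\langle\nu,UJ\rangle^2$, and the cross term vanishes. ∎

### C.2 Proof of Theorem 4.2

**The problems.** Set $\kappa=10^6$, $m=\kappa N$ and $\sigma^2=m^{-2\gamma}/12$. For $(y,w)\in\mathbb R^m\times\mathbb R^m$, starting at zero, consider
$$
dy_t=-m\,y_t\,dt+\sqrt2\,\sigma\,d\omega_t,\qquad dw_t=c_1\frac{U(y_ty_t^\top)}{1+|y_t|^2}\,dt. \tag{20}
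$$
The absolute constant $c_1\in(0,1]$ is chosen below. Here $A=\mathrm{diag}(-mI,0)$ and $o_t=(y_t,0)$, so item 1 of Assumption 2.1 holds with $K=1$. By (3),
$$
\mathbb E|y_t-y_s|^2\le2\sigma^2(m|t-s|)^{2\gamma}=\tfrac16|t-s|^{2\gamma}.
$$
A centered Gaussian vector satisfies $\mathbb E|\xi|^4\le3(\mathbb E|\xi|^2)^2$. So item 2 holds with $L=1$.

**The exact solution.** We have $w_1=c_1UQ$, where
$$
Q=\int_0^1\frac{y_ty_t^\top}{1+|y_t|^2}\,dt.
$$
By rotation invariance, $\mathbb EQ=(\mathbb E\operatorname{tr}Q)\,J/\sqrt m$. Moreover,
$$
\mathbb E\operatorname{tr}Q\ge\int_0^1\big(\mathbb E|y_t|^2-\mathbb E|y_t|^4\big)\,dt\ge\sigma^2\Big(1-\frac1{2m}\Big)-3\sigma^4\ge\frac{\sigma^2}2. \tag{21}
$$
The coordinates of $y$ are independent. By (3), each has covariance between $0$ and $(\sigma^2/m)e^{-m|t-s|}$. Isserlis' formula gives
$$
\mathbb E\langle y_t,y_s\rangle^2\le\sigma^4\big(e^{-2m|t-s|}+2/m\big).
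$$
Consequently,
$$
\mathbb E|Q|^2\le\int_0^1\!\!\int_0^1\mathbb E\langle y_t,y_s\rangle^2\,ds\,dt\le\frac{3\sigma^4}m. \tag{22}
$$

**Admissible maps.** Draw $U$ as in Section C.1, independently of $\omega$ and of the algorithm's randomness. Let $\mathcal E$ be the set of maps such that:

- (i) $|U(yz^\top)|\le10|y||z|$ for all $y,z$;
- (ii) $1/2\le|UJ|^2\le2$;
- (iii) $\mathbb E[\,|UQ|^2\mid U]\le4\,\mathbb E|Q|^2$.

For (i), take a $1/6$-net of the unit sphere with at most $13^m$ points. The norm of the trilinear form $\langle U(yz^\top),w\rangle$ is at most twice its maximum modulus over triples of net points. Each such value is $\mathcal N(0,1/m)$. So (i) fails with probability at most $2\cdot13^{3m}e^{-25m/2}\le2e^{-4m}$.

By Chebyshev's inequality, (ii) fails with probability at most $8/m$. By Markov's inequality, (iii) fails with probability at most $1/4$. Hence $\mathbb P(\mathcal E)\ge1/2$.

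The $j$-th derivative of $(1+|y|^2)^{-1}$ has norm at most $C_j(1+|y|)^{-2-j}$, with $C_j$ independent of $m$. By (i) and Leibniz's rule, the nonlinearity in (20) and its first three derivatives are bounded by an absolute multiple of $c_1$. Fix $c_1$ so that these bounds are at most one. Then (20) belongs to $\mathcal P_\gamma$ for every $U\in\mathcal E$.

Put $a=c_1\sigma^2/\sqrt m$, and note that $a\le10^{-3}$. For $U\in\mathcal E$, (21) and (22) give
$$
\mathbb E[\langle w_1,UJ\rangle\mid U]\ge\frac a4,\qquad \mathbb E[\,|w_1|^2\mid U]\le12a^2. \tag{23}
$$

**What an accurate algorithm would achieve.** Let $\tilde w$ be the second block of the algorithm's output. Define $H(w)=\sqrt{1+|w|^2}-1$, which satisfies
$$
\tfrac13\min(|w|^2,|w|)\le H(w)\le\tfrac12|w|^2. \tag{24}
$$
Suppose, for a contradiction, that for every $U\in\mathcal E$ we have $\mathrm{err}_{\rm w}\le a^2$ or $\mathrm{err}_{\rm F}\le a/20$. We claim that in either case
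$$
\mathbb E[\langle\tilde w,UJ\rangle\mid U]\ge\frac a8,\qquad \mathbb E[H(\tilde w)\mid U]\le7a^2. \tag{25}
$$

In the first case, use the admissible test functions $\langle w,UJ\rangle/2$ and $H(w)$. With (23), they give the bounds $a/4-2a^2\ge a/8$ and $6a^2+a^2$.

In the second case, the means of $\tilde w$ and $w_1$ differ by at most $a/20$, and so do their $L^2$ norms. With (23), this gives the bounds $a/4-\sqrt2\,a/20\ge a/8$ and $\frac12(\sqrt{12}+1/20)^2a^2\le7a^2$. The claim follows.

**The contradiction.** Each evaluation of $F$ can be simulated by one query of the type in Lemma C.1. Apply the lemma to $\nu=\tilde w/|\tilde w|$, with $\nu=0$ if $\tilde w=0$. Split the expectation according to whether $|\tilde w|>1$, and use (ii), (24), (25) and the Cauchy–Schwarz inequality:
$$
\begin{aligned}
\frac a{16}&\le\mathbb E\big[\mathbf 1_{\mathcal E}\langle\tilde w,UJ\rangle\big]\\
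&\le\sqrt2\,\mathbb E\big[\mathbf 1_{\mathcal E}|\tilde w|\mathbf 1_{|\tilde w|>1}\big]+\Big(\mathbb E\big[\mathbf 1_{\mathcal E}|\tilde w|^2\mathbf 1_{|\tilde w|\le1}\big]\Big)^{1/2}\big(\mathbb E\langle\nu,UJ\rangle^2\big)^{1/2}\\
&\le21\sqrt2\,a^2+a\sqrt{21(N+1)/m}.
\end{aligned}
$$
Since $a\le10^{-3}$ and $(N+1)/m\le2\cdot10^{-6}$, the last line is less than $0.04\,a$. This is impossible.

Therefore some $U\in\mathcal E$ has both $\mathrm{err}_{\rm w}>a^2$ and $\mathrm{err}_{\rm F}>a/20$. As $a=(c_1/12)(\kappa N)^{-1/2-2\gamma}$, the theorem follows. ∎

### C.3 Proof of Theorem 4.4

We use problems with two stiff rates. As a function of these rates, the exact mean is close to a Cauchy matrix. The mean computed by (7) is close to a matrix of bounded rank, after a fixed entrywise rescaling.

**The problems.** Let $R=6k^2+1$ and $Z=\{\zeta_*,2\zeta_*,\dots,R\zeta_*\}$. Consider the matrix
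$$
T(\zeta,\zeta')=\frac{(1-e^{-\zeta-\zeta'})^2}{\zeta+\zeta'},\qquad \zeta,\zeta'\in Z.
$$
As $\zeta_*\to\infty$, the matrix $\zeta_*T$ tends to the nonsingular Cauchy matrix $(1/(i+j))_{i,j\le R}$. Fix $\zeta_*$ so that $T$ is nonsingular. Constants below may depend on $Z$, on $\gamma$ and on the method, but not on $h$.

Let $f$ be smooth and bounded, with bounded derivatives and $f(y)=y$ on $[-1,1]$. Put $\sigma^2=c_2h^{2\gamma}$. For $\zeta,\zeta'\in Z$, consider the following system, started at zero:
$$
dy=-\frac\zeta h\,y\,dt+\sigma\sqrt{\frac{2\zeta}h}\,d\omega,\qquad 
dz=\Big[-\frac{\zeta'}h\,z+c_3f(y)\Big]dt,\qquad dw=c_3f(y)f(z)\,dt. \tag{26}
$$
By (3), all these problems lie in $\mathcal P_\gamma$ if $c_2,c_3>0$ are small enough. We use the test function $G=w$. The system is triangular, so the stage equations (7) have a unique solution even when the method is implicit.

**Removing the cutoff.** Replace $f$ by the identity. All exact values and all stage values of $y$ and $z$ are then centered Gaussians of variance $O(h^{2\gamma})$. For the stages, this follows from the boundedness of the coefficients and from $e^{-\zeta},e^{-\zeta'}<1$. Since $\gamma>0$, each such variable $\xi$ has $\|f(\xi)-\xi\|_2=O(h^p)$ for every $p$.

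The values of $y$ do not depend on $f$. Each value of $z$ is a sum or integral of values of $f(y)$, with total weight $O(1)$. The final $w$ is a sum or integral of products $f(y)f(z)$, with total weight $O(1/h)$. As $f$ is Lipschitz, the replacement changes the exact and the numerical mean of $w$ by $O(h^p)$ for every $p$.

We may therefore take $f$ to be the identity. Both means are then proportional to $c_3^2$, so we also take $c_3=1$.

**The exact mean.** We have $\mathbb Ey_t^2=\sigma^2(1-e^{-2\zeta t/h})$ and
$$
\frac d{dt}\mathbb E\,y_tz_t=-\frac{\zeta+\zeta'}h\,\mathbb E\,y_tz_t+\mathbb Ey_t^2.
$$
Thus $\mathbb E\,y_1z_1=O(\sigma^2h)$. Integrating over $[0,1]$ gives
$$
\mathbb Ew_1=\frac{\sigma^2h}{\zeta+\zeta'}+O(\sigma^2h^2). \tag{27}
$$

**The numerical mean.** Write $Y_n,Z_n$ for the numerical values of $y,z$ at $t_n$, and $Y_{n,i},Z_{n,i}$ for the stages of the following step. Put $C_n=\mathbb E\,Y_nZ_n$. By (7),
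$$
\mathbb E\,Y_{n,i}Z_{n,i}=\chi_i(\zeta)\chi_i(\zeta')C_n+\sum_{j=1}^ka_{ij}(\zeta')\,\mathbb E\,Y_{n,i}Y_{n,j}.
$$
The moments of the $Y$ variables do not depend on $\zeta'$.

From now on, regard every quantity as a matrix indexed by $(\zeta,\zeta')\in Z\times Z$, and take all products entrywise. The rank of such a product is at most the product of the ranks. Summing the last identity over $n<M$ and $i\le k$, with weights $a_{k+1,i}(0)$, gives
$$
\mathbb E\tilde w_1=R_1+R_2\sum_{n<M}C_n,\qquad \operatorname{rank}R_1\le k^2,\quad \operatorname{rank}R_2\le k. \tag{28}
$$
The entries of $R_2$ are bounded.

Let $E=e^{-\zeta-\zeta'}$, which has rank one. The same identity with $i=k+1$ reads
$$
C_{n+1}=EC_n+B_n,\qquad B_n=\sum_{j=1}^ka_{k+1,j}(\zeta')\,\mathbb E\,Y_{n+1}Y_{n,j}. \tag{29}
$$
The rows of all the matrices $B_n$ lie in one space of dimension at most $k$.

Continue the recursions beyond $n=M$. The variance of $Y_n$ converges geometrically. Hence, for some $c>0$ and uniformly in $h$,
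$$
B_n=B_\infty+O(e^{-cn}),\qquad (1-E)C_n=B_\infty+O(e^{-cn}),
$$
and $\operatorname{rank}B_\infty\le k$. Summing (29) gives $(1-E)\sum_{n<M}C_n=\sum_{n<M}B_n-C_M$. Therefore
$$
(1-E)^2\sum_{n<M}C_n=(1-E)\sum_{n<M}B_n-B_\infty+O(e^{-cM}).
$$
The main term on the right has rank at most $3k$, and $(1-E)^2$ has rank at most $3$. By (28), the matrix $(1-E)^2\,\mathbb E\tilde w_1$ is within $O(e^{-cM})$ of a matrix of rank at most $6k^2<R$.

**Conclusion.** By (27),
$$
(1-E)^2\,\mathbb Ew_1=\sigma^2h\,(T+O(h)).
$$
The fixed matrix $T$ has positive distance from the singular matrices, and the entries of $(1-E)^2$ are at most one. So there is $c'>0$ such that, for all small $h$, some pair $(\zeta,\zeta')$ satisfies
$$
|\mathbb E\tilde w_1-\mathbb Ew_1|\ge c'\sigma^2h=c'c_2\,h^{1+2\gamma}.\qquad∎
$$
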